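\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\adj}{\operatorname{adj}}

\title{Constant-Step Simulated Annealing with High-Order Langevin Dynamics: Sharp Accuracy Orders and an Order Barrier}
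\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze simulated annealing with Langevin dynamics of any order $K$, discretized with one gradient per iteration and a constant step size $\eta$. For smooth dissipative Morse objectives and logarithmic cooling, we find the exact polynomial decay exponent of the probability of every basin. These exponents assign an effective value to each local minimum. We prove that the effective values differ from the true ones by $\cO(\eta^q)$, where $q$ is the order to which the force-free scheme satisfies the fluctuation--dissipation relation, and we compute the leading error. Although the UBU splitting is a second-order method, it has $q=2K$: order four for underdamped and order six for third-order dynamics. The third-order midpoint scheme has $q=2$, like Euler--Maruyama. Among all linear Gaussian one-gradient schemes for the dynamics of order $K$, the largest possible order is exactly $4K-2$. These orders are sharp for optimization: on some double well with optimality gap proportional to $\eta^q$, each of the schemes above converges to the non-global minimum.
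\end{abstract}

\section{Introduction}
This paper concerns the global minimization problem
\begin{equation}\label{eq:problem}
 \min_{x\in\R^d}U(x)
\end{equation}
for a smooth objective $U$ with several local minima. In continuous time, slowly vanishing noise lets a gradient method escape from all non-global minima. An algorithm, however, takes discrete steps, and it runs for so long that small errors in each step may change its limit. We determine the size of this effect and its dependence on the order of the underlying Langevin dynamics.

\paragraph{Simulated annealing.}
The diffusion version of simulated annealing \cite{KGV83} is the overdamped Langevin dynamics
\[
 \dd X_t=-\nabla U(X_t)\dd t+\sqrt{2\varepsilon_t}\,\dd B_t,\qquad \varepsilon_t\sim E/\log t .
\]
It solves \eqref{eq:problem} when $E$ exceeds the critical depth $D$ of the landscape \cite{CHS87,HKS89}. Discrete versions with decreasing steps were analyzed by Gelfand and Mitter \cite{GM91} and, with rates, by Tang, Wu, and Zhou \cite{TWZ24}. For landscapes whose wells are all global, Wang and Zhu \cite{WZ26b} found the exact tail exponent of the diffusion and of an implicit scheme with polynomially decreasing steps.

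\paragraph{Kinetic and third-order annealing.}
The same cooling condition applies to underdamped dynamics \cite{Mon18,JM22,HTW24}; see \cite{CKP23} for generalized Langevin dynamics. Our starting point is the work of Wang and Zhu \cite{WZ26a} on the third-order dynamics of Mou et al.\ \cite{MMWBJ21}. Normalize $\min U=0$ and put
\[
 \vartheta=D/E,\qquad r_{\rm c}=\min\{\delta/E,(1-\vartheta)/2\}.
\]
For a midpoint scheme with polynomially decreasing steps, they prove that $\Pp(U(X_k)>\delta)$ decays in $k$ with exponent at least $4r_{\rm c}/(5+\vartheta)$. This exceeds the exponent they obtain for the underdamped UBU splitting. They stress that their comparison is between sufficient conditions and gives no intrinsic ranking of the integrators. Whether a higher order of the dynamics really helps a discretized annealing algorithm is thus left open.

\paragraph{Bias of Langevin integrators.}
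At a fixed temperature, the invariant law of an integrator has an expansion in the step size \cite{LMS16,AVZ15}. Second-order bias bounds are known for UBU, for both underdamped \cite{SZ21} and third-order dynamics \cite{WWW26}. Keller \cite{Kel26} observed numerically that free-energy differences between wells remain accurate at large steps. The fixed-temperature theory does not control the relative weights of the wells as the temperature tends to zero, and these weights decide the outcome of annealing.

\paragraph{Noisy maps and effective temperatures.}
With a constant step, an annealing scheme is a small random perturbation of a map. Its behavior is then governed by a quasipotential \cite{FW12,Kif90}, which has been studied in detail for one-dimensional maps \cite{RT91,DG13}. Section~\ref{sec:annealing} follows this theory and the finite-state analyses of Tsitsiklis \cite{Tsi89} and Connors and Kumar \cite{CK89}. Our main task is to compute the quasipotential to high order in the step size. We use a frequency-dependent effective temperature, a notion from statistical physics \cite{CKP97}. The idea that the spectrum of the noise shifts activation energies is also familiar there \cite{Dyk90}. Our construction of a modified energy combines backward error analysis \cite{HLW06} with the two-variable polynomial calculus of Willems and Trentelman \cite{WT98}.

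\paragraph{Contribution.}
We prove three results for Langevin dynamics of any order $K\geq1$.
\begin{enumerate}[label=(\roman*)]
\item \emph{A constant step suffices.} Theorem~\ref{thm:annealing} gives the exact decay exponent $w_\eta(m)/E$ of the basin of each local minimum $m$. The exponent of $\Pp(U(X_k)>\delta)$ is $\delta/E+\cO(\eta)$, with no cap at $(1-\vartheta)/2$ and no loss from decreasing steps (Theorem~\ref{thm:accuracy} and Corollary~\ref{cor:rate}).
\item \emph{One scalar condition determines the accuracy.} We associate an order $q$ with the force-free scheme. Theorem~\ref{thm:accuracy} shows that $w_\eta(m)=U(m)+\cO(\eta^q)$ in every dimension and identifies the leading error. Annealing therefore resolves optimality gaps larger than $C\eta^q$. Theorem~\ref{thm:failure} shows that this threshold is sharp.
\item \emph{The order of the dynamics determines the attainable accuracy.} The UBU splitting has $q=2K$ (Theorem~\ref{thm:orders}). No scheme in our class has $q>4K-2$, and we construct one with $q=4K-2$ (Theorem~\ref{thm:barrier}).
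\end{enumerate}

Table~\ref{tab:orders} lists the resulting orders. In this sense of accuracy, the ranking of the two schemes compared in \cite{WZ26a} is reversed: underdamped UBU has order four, while the third-order midpoint scheme has order two. Third-order dynamics nevertheless has a real advantage. At the same gradient cost its splitting has order six, and its best scheme has order ten, which no underdamped scheme in the class can reach.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lcccc@{}}
\toprule
Scheme & $K$ & Exponent in \cite[Table 1]{WZ26a} & Exponent proved here & Order $q$\\
\midrule
Euler--Maruyama & 1 & $r_{\rm c}/2$ & $\delta/E+\cO(\eta)$ & 2\\
Frozen force & 2 & $2r_{\rm c}/3$ & $\delta/E+\cO(\eta)$ & 1\\
UBU splitting & 2 & $3r_{\rm c}/(4+\vartheta)$ & $\delta/E+\cO(\eta)$ & 4\\
Midpoint & 3 & $4r_{\rm c}/(5+\vartheta)$ & $\delta/E+\cO(\eta)$ & 2\\
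UBU splitting & 3 & -- & $\delta/E+\cO(\eta)$ & 6\\
Best admissible scheme & $K$ & -- & $\delta/E+\cO(\eta)$ & $4K-2$\\
\bottomrule
\end{tabular}
\caption{One-gradient annealing schemes. The exponents describe the decay of $\Pp(U(X_k)>\delta)$ in $k$, with decreasing steps in the third column and a constant step in the fourth. The smallest optimality gap that is reliably resolved is of size $\eta^q$.}
\label{tab:orders}
\end{table}

\paragraph{Organization of the paper.}
The dynamics, the schemes, and their order are defined in Section~\ref{sec:model}. Section~\ref{sec:annealing} finds the decay exponents, and Section~\ref{sec:accuracy} compares them with the objective. Section~\ref{sec:orders} computes the orders and proves the order barrier. Section~\ref{sec:conclusion} contains concluding remarks, and Appendix~\ref{app:finite} proves a lemma on finite chains.

\section{Model Setup and Assumptions}\label{sec:model}

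Fix $K\geq1$, a friction $\gamma>0$, and couplings $\lambda_1,\dots,\lambda_{K-1}>0$ with $\lambda_1=1$. Put $\lambda_*:=\prod_{i<K}\lambda_i$. With $e_1,\dots,e_K$ the standard basis of $\R^K$, let
\[
 J:=\sum_{i<K}\lambda_i\left(e_ie_{i+1}^\top-e_{i+1}e_i^\top\right),\qquad
 \Gamma:=\gamma e_Ke_K^\top,\qquad \Pi:=I-e_1e_1^\top .
\]
Vectors and matrices of size $K$ act blockwise on states $s\in(\R^d)^K$. The first block of $s$ is the position $x$, and we identify $x\in\R^d$ with $(x,0,\dots,0)$. The \emph{Langevin dynamics of order $K$} is
\begin{equation}\label{eq:model}
 \dd S_t=(J-\Gamma)\nabla H(S_t)\dd t+\sqrt{2\gamma\varepsilon_t}\,e_K\dd B_t,\qquad
 H(s):=U(x)+\tfrac12|\Pi s|^2 .
\end{equation}
The cases $K=1,2,3$ are the overdamped, underdamped, and third-order dynamics. The drift equals $As-b_0\nabla U(x)$, where
\[
 A:=(J-\Gamma)\Pi,\qquad b_0:=(\Gamma-J)e_1 .
\]

We use two consequences of the tridiagonal structure. First, an eigenvector of $J-\Gamma$ whose eigenvalue has nonnegative real part must have last entry zero, and then all its entries vanish. Hence $J-\Gamma$ and $J+\Gamma=-(J-\Gamma)^\top$ are invertible. The same argument for the lower right block shows that $A$ has the simple eigenvalue $0$, and that its other eigenvalues have negative real part. Second, put
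\begin{equation}\label{eq:ng}
 n_g(z):=e_1^\top\adj(z-A)g,\qquad g\in\R^K .
\end{equation}
Then $n_{e_j}$ has degree exactly $K-j$, and $n_{e_K}=\lambda_*$. So $g\mapsto n_g$ is an isomorphism onto the polynomials of degree less than $K$.

We consider schemes of the form
\begin{equation}\label{eq:scheme}
 S_{k+1}=\Phi(S_k)+\sqrt{\varepsilon_k}\,\Sigma^{1/2}\xi_k,\qquad
 \Phi(s):=Ms-\eta b\,\nabla U(c^\top s),
\end{equation}
where the $\xi_k$ are independent standard Gaussian vectors, independent of $S_0$. The position of $S_k$ is $X_k$. The following assumptions hold throughout.

\begin{assumption}[Potential]\label{ass:potential}
The objective $U\in C^\infty(\R^d)$ satisfies $\min U=0$, $\|\nabla^2U\|_{\rm op}\leq L$, and $x\cdot\nabla U(x)\geq\alpha_1|x|^2-\alpha_2$ with $\alpha_1>0$. Its critical points are nondegenerate, and its set $\cM$ of local minima has at least two elements.
\end{assumption}

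\begin{assumption}[Cooling and initial law]
The temperatures $\varepsilon_k>0$ are deterministic and satisfy $\varepsilon_k\log k\to E\in(0,\infty)$. Also $\E|S_0|^2<\infty$.
\end{assumption}

\begin{assumption}[Admissible scheme]\label{ass:scheme}
The matrices $M,\Sigma\in\R^{K\times K}$ and vectors $b,c\in\R^K$ do not depend on $U$. They are smooth functions of $\eta$ on an interval $[0,\eta_*]$, with
\[
 M=I+\eta A+\cO(\eta^2),\quad b=b_0+\cO(\eta),\quad c=e_1+\cO(\eta),\quad \Sigma=2\eta\Gamma+\cO(\eta^2).
\]
Moreover, $Me_1=e_1$, $c^\top e_1=1$, and $\Sigma\succ0$ for $\eta>0$.
\end{assumption}

The finitely many critical points of $U$, viewed as states, will be called \emph{equilibria}. Since $M-I=(M-I)\Pi$ and $c^\top s=x+c^\top\Pi s$, we have
\begin{equation}\label{eq:consistency}
 \Phi(s)=s+\eta(J-\Gamma)\nabla H(s)+\cO\left(\eta^2|\nabla H(s)|\right)
\end{equation}
uniformly in $s$. In particular, $\Phi$ fixes the equilibria.

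The \emph{splitting scheme} alternates a force kick with the exact force-free flow:
\begin{equation}\label{eq:splitting}
 M=e^{\eta A},\qquad b=Mb_0,\qquad c=e_1,\qquad \Sigma=2\int_0^\eta e^{tA}\Gamma e^{tA^\top}\dd t .
\end{equation}
It is Euler--Maruyama for $K=1$. For $K\geq2$ it is UBU, observed just before each kick. The covariance is positive definite because the vectors $A^je_K$ span $\R^K$. The \emph{frozen-force scheme} uses $b=\eta^{-1}\int_0^\eta e^{tA}b_0\dd t$ instead. The third-order \emph{midpoint scheme} of \cite[Section 4.1]{WZ26a} is also admissible; its coefficients are recalled in Section~\ref{sec:orders}.

We now define the order of a scheme. For a matrix function of $z$, write $\sy F^*(z):=\sy F(-z)^\top$. Put $\bar\Sigma:=\Sigma/\eta$ and
\begin{equation}\label{eq:symbols}
 \sy L:=\frac{e^{\eta z}-M}{\eta},\qquad
 \sy G:=c^\top\sy L^{-1}b,\qquad
 \sy S:=c^\top\sy L^{-1}\bar\Sigma(\sy L^*)^{-1}c,\qquad
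 T:=\frac{z\sy S}{\sy G^*-\sy G}.
\end{equation}
At $z=i\omega$, $\sy G$ is the response of the force-free scheme to a force of frequency $\omega$, and $\sy S$ is its noise spectrum. Thus $T(i\omega)$ is the \emph{effective temperature} at that frequency, relative to the nominal one. The fluctuation--dissipation relation is the identity $T\equiv1$.

Let $\sy a:=\det\sy L$. Then $T=\sy N/\sy D$, where
\begin{equation}\label{eq:ND}
 \sy N:=c^\top\adj(\sy L)\,\bar\Sigma\,\adj(\sy L^*)c,\qquad
 z\sy D:=\sy a\,\left(c^\top\adj(\sy L)b\right)^*-\sy a^*\,c^\top\adj(\sy L)b .
\end{equation}
The functions $\sy N$ and $\sy D$ are even and entire in $z$ and smooth in $\eta\geq0$. Their Taylor coefficients in $\eta$ are polynomials in $z$. We treat such \emph{symbols} as formal power series in $\eta$, with a subscript $j$ for the coefficient of $\eta^j$. For example, $\sy L_0=z-A$.

\begin{lemma}[Continuous fluctuation--dissipation relation]\label{lem:fdt}
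We have $\sy N_0=\sy D_0=2\gamma\lambda_*^2$. Hence $T_0=1$, and each $T_j$ is an even polynomial.
\end{lemma}
\begin{proof}
The value of $\sy N_0$ follows from $n_{e_K}=\lambda_*$. Let $Y=J-\Gamma$ and $\rho(z)=(z-A^\top)^{-1}e_1$. Since $e_1=(-z-\Pi Y^\top)\rho(-z)$,
\[
 \sy G_0(z)=-\rho(z)^\top Ye_1=\rho(z)^\top\left(zY+Y\Pi Y^\top\right)\rho(-z).
\]
Therefore $\sy G_0^*-\sy G_0=2z\rho(z)^\top\Gamma\rho(-z)=z\sy S_0$.
\end{proof}

\begin{definition}[Order]\label{def:order}
The scheme has \emph{order} $q\geq1$ and \emph{error polynomial} $\Theta\neq0$ if
\[
 T=1+\eta^q\Theta(z)+\cO(\eta^{q+1}).
\]
\end{definition}
Every admissible scheme has a finite order, by Theorem~\ref{thm:barrier}, whose proof uses only this section.

\begin{remark}[Comparison with earlier assumptions]
The growth conditions are those of \cite{WZ26a}. We ask for a smooth Morse objective, whereas \cite{WZ26a} assumes four derivatives and a logarithmic Sobolev inequality. We need no monotonicity or regularity of the cooling schedule. Below, $\kappa>0$ and $C<\infty$ are constants that may depend on $U$, $d$, and the scheme, and $\eta$ is sufficiently small.
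\end{remark}

\section{Constant-Step Annealing}\label{sec:annealing}

\subsection{Dissipation and the quasipotential}

The first lemma is a hypocoercive construction in the spirit of \cite{Vil09}. It provides strict Lyapunov functions for the \emph{downhill flow} $\dot s=(J-\Gamma)\nabla H$ and the \emph{uphill flow} $\dot s=(J+\Gamma)\nabla H$. Reversing time and changing the signs of the even-numbered blocks exchanges these two flows.

\begin{lemma}[Dissipation certificate]\label{lem:lyapunov}
There are smooth functions $H_\pm$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item We have $H/2\leq H_\pm\leq3H/2$, $H_\pm=U$ on $\R^d$, and
\[
 |\nabla H_\pm|\leq C|\nabla H|,\qquad \pm\nabla H_\pm\cdot(J\mp\Gamma)\nabla H\leq-\kappa|\nabla H|^2 .
\]
Each equilibrium is a nondegenerate critical point of $H_\pm$, with the same Morse index as for $U$.
\item If $x,x'\in\R^d$ are joined by a curve in $\{H_+<h\}$ or in $\{H_-<h\}$, then they lie in the same component of $\{U<h\}$.
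\item If $s'=s+\eta(J\mp\Gamma)\nabla H(s)+\zeta$, then for $0\leq t\leq1$,
\[
 \pm\frac{\dd}{\dd t}H_\pm\left(s+t(s'-s)\right)\leq-\kappa\eta|\nabla H(s)|^2+C|\zeta|^2/\eta .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u_1,\dots,u_K$ be the blocks of $u=\nabla H$, let $u_0=u_{K+1}=0$, and put $Q:=\sum_{i<K}\rho^{i^2}u_i\cdot u_{i+1}$ with $\rho\geq1$. Since $\nabla^2U$ is bounded, the derivative of $u_i\cdot u_{i+1}$ along $J\nabla H$ is at most
\[
 -\lambda_i|u_i|^2+C\left(|u_{i+1}|^2+|u_{i-1}||u_{i+1}|+|u_i||u_{i+2}|\right).
\]
With $\tilde u_i=\rho^{i^2/2}u_i$, this gives $\nabla Q\cdot J\nabla H\leq-\sum_{i<K}\lambda_i|\tilde u_i|^2+C\rho^{-1}|\tilde u|^2$. Fix $\rho$ large. Young's inequality then yields
\[
 \nabla Q\cdot(J\mp\Gamma)\nabla H\leq-\kappa|u|^2+C|u_K|^2,\qquad\text{while}\qquad
 \pm\nabla H\cdot(J\mp\Gamma)\nabla H=-\gamma|u_K|^2 .
\]
Set $H_\pm:=H\pm\kappa_0Q$ with $\kappa_0$ small. For $0\leq t\leq1$,
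\[
 0\leq U\left(x-t\nabla U(x)/L\right)\leq U(x)-t|\nabla U(x)|^2/(2L).
\]
Together with $|Q|\leq C|u|^2$, this gives (a) and the bound $H_\pm(s)\geq U(x-\nabla U(x)/L)$. For (b), map the curve by $s\mapsto x-\nabla U(x)/L$ and join its ends to $x$ and $x'$ by segments.

For (c), let $s_t=s+t(s'-s)$. Then $s'-s=\eta(J\mp\Gamma)\nabla H(s_t)+\zeta_t$ with $|\zeta_t|\leq|\zeta|+C\eta|s'-s|$. By (a), the left side in (c) is at most $-\kappa\eta|\nabla H(s_t)|^2+C|\zeta_t|^2/\eta$. Conclude using $|\nabla H(s_t)-\nabla H(s)|\leq C|s'-s|\leq C(\eta|\nabla H(s)|+|\zeta|)$.
\end{proof}

The inertia theorem \cite{OS62} states that if $P$ is symmetric and $B^\top P+PB\prec0$, then $B$ has no imaginary eigenvalue, and it has as many eigenvalues with positive real part as $P$ has negative ones. By (a), each equilibrium of the downhill flow is therefore hyperbolic, with unstable dimension equal to its Morse index.

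A \emph{path} is a finite sequence $s_0,\dots,s_n$ with $n\geq1$. Its \emph{action} is $\sum_iI(s_i,s_{i+1})$, where
\[
 I(s,s'):=\tfrac12\left|\Sigma^{-1/2}(s'-\Phi(s))\right|^2 .
\]
The \emph{quasipotential} $V(s,s')$ is the infimum of the action over paths from $s$ to $s'$. We have $|s'-\Phi(s)|^2\leq C\eta I(s,s')$ and $H\leq C(1+|\nabla H|^2)$. So Lemma~\ref{lem:lyapunov}(c) and \eqref{eq:consistency} give
\begin{align}
 \frac{\dd}{\dd t}H_+\left(s+t(s'-s)\right)&\leq-\kappa\eta|\nabla H(s)|^2+CI(s,s'),\label{eq:down}\\
 H_+(s')&\leq(1-\kappa\eta)H_+(s)+C+CI(s,s').\label{eq:confine}
\end{align}
In particular, every orbit of $\Phi$ converges to an equilibrium.

A \emph{cut} is a nonempty proper subset $\cA\subset\cM$. For $w:\cM\to\R$, write $w(\cA):=\min_\cA w$. We call $w$ \emph{balanced} if, for every cut,
\begin{equation}\label{eq:balance}
 \min_{m\in\cA,\,m'\notin\cA}\left[w(m)+V(m,m')\right]=\min_{m\in\cA,\,m'\notin\cA}\left[w(m')+V(m',m)\right].
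\end{equation}

\begin{lemma}[Quasipotential]\label{lem:quasi}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $V$ satisfies the triangle inequality, and $\sqrt V$ is Lipschitz for each fixed $\eta$.
\item If $m\in\cM$ and $\varrho>0$, then $\inf_{|s-m|\geq\varrho}V(m,s)>0$.
\item Each state $s$ has $V(s,m)=0$ for some $m\in\cM$. If $\sigma$ is an equilibrium in the closure of a component of $\{U<U(\sigma)\}$, then $V(\sigma,m)=0$ for some $m\in\cM$ in that component.
\item There is a unique balanced function $w_\eta$ with minimum zero.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by concatenating paths and by moving their endpoints. For (b), the polygon through a path from $m$ of action $v$ lies in $\{H_+\leq U(m)+Cv\}$ by \eqref{eq:down}, and $m$ is a strict local minimum of $H_+$.

For (c), we have $V(s,\sigma')=0$ whenever the orbit of $s$ converges to $\sigma'$. Given $\sigma$ and the component, choose points $x_n\to\sigma$ in the component. Along a subsequence their orbits have a common limit $\sigma'$, so $V(\sigma,\sigma')=0$. By \eqref{eq:down} and Lemma~\ref{lem:lyapunov}(b), $\sigma'$ lies in the component. If $\sigma'\notin\cM$, repeat the argument from $\sigma'$. The critical value drops each time, so the procedure ends.

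For (d), let $\pi_\varepsilon$ be the stationary law of the chain on $\cM$ with rates $e^{-V/\varepsilon}$. The functions $-\varepsilon\log\pi_\varepsilon$ stay bounded as $\varepsilon\to0$. Any limit point has minimum zero, and it is balanced because the net stationary flux across a cut vanishes. If two balanced functions had a nonconstant difference, they could not both satisfy \eqref{eq:balance} for the set where that difference is minimal.
\end{proof}

\subsection{Annealing estimate}

Let $\Lambda_\eta(\cA)$ be the common value in \eqref{eq:balance} for $w=w_\eta$, and define
\begin{equation}\label{eq:Deta}
 D_\eta:=\max_\cA\left[\Lambda_\eta(\cA)-\max\{w_\eta(\cA),w_\eta(\cA^c)\}\right],\qquad
 W_\eta(s):=\min_{m\in\cM}\left[w_\eta(m)+V(m,s)\right].
\end{equation}
The \emph{decay exponent} of a Borel set $B$ is
\[
 \mathfrak r(B):=-\limsup_{k\to\infty}\frac{\log\Pp(S_k\in B)}{\log k}.
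\]
It is the supremum of the $a$ for which $\Pp(S_k\in B)=\cO(k^{-a})$. The \emph{basin} $\mathcal B_m$ is the set of states from which the noiseless iteration $\Phi$ converges to $m$.

\begin{theorem}[Constant-step annealing]\label{thm:annealing}
There is $\eta_0>0$ such that, if $\eta\leq\eta_0$ and $E>D_\eta$, then for every Borel set $B$,
\begin{equation}\label{eq:ldp}
 \inf_{\overline B}W_\eta\leq E\,\mathfrak r(B)\leq\inf_{B^\circ}W_\eta .
\end{equation}
In particular, $\mathfrak r(\mathcal B_m)=w_\eta(m)/E$ for each $m\in\cM$, and the distance from $S_k$ to $\{w_\eta=0\}$ tends to zero in probability.
\end{theorem}

\begin{remark}[Effective values]
The algorithm minimizes $w_\eta$ over the local minima of $U$. A constant step does not move these minima, but it may change their ranking.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:annealing}]
In this proof $\eta$ is fixed, and constants may depend on it.

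\emph{Step 1: rare excursions.} Let $m\in\cM$, let $F$ be closed, and let $0<v<V(m,F):=\inf_FV(m,\cdot)$. We claim that there are $n$ and $\varrho$ such that every path from the ball $B(m,\varrho)$ to $F$ contains a set of at most $n$ steps of total action at least $v$.

Suppose a path has no such set. By \eqref{eq:confine}, it stays in a compact set depending only on $v$. By \eqref{eq:down}, there is $n_1=n_1(\varrho,v)$ such that, if $n\geq n_1$, no $n_1$ consecutive steps all start outside the $\varrho$-balls around the equilibria. Begin with the last step that starts in $B(m,\varrho)$, and follow the path until it ends or enters another ball. If it has not ended, skip to the last step that starts in that ball, and repeat. This selects at most $n_0$ pieces of at most $n_1$ steps each, where $n_0$ is the number of equilibria. Take $n=n_0n_1$. Lemma~\ref{lem:quasi}(a) gives $V(m,F)\leq v+C\varrho$ with $C$ independent of $\varrho$, which is false for small $\varrho$. This proves the claim.

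For large $j$, say that the chain \emph{marks} $m$ at time $j$ if $|S_j-m|\leq1/\log j$. The realized step actions are $I(S_i,S_{i+1})=\varepsilon_i|\xi_i|^2/2$. A union bound over sets of $n$ steps shows that, conditionally on the past and on a mark of $m$ at time $j$,
\begin{equation}\label{eq:hit}
 \Pp\left(\text{the chain visits $F$ in the next $j^{o(1)}$ steps}\right)\leq j^{-V(m,F)/E+o(1)} .
\end{equation}
Taking for $F$ a small ball around $m'\neq m$, the probability of marking $m'$ in these steps is at most $j^{-V(m,m')/E+o(1)}$. This tends to zero by Lemma~\ref{lem:quasi}(b).

Conversely, let $s_0,\dots,s_n$ be a path of action $v$. The Gaussian transition density shows that, conditionally on $|S_j-s_0|\leq1/\log j$,
\begin{equation}\label{eq:tube}
 \Pp\left(|S_{j+i}-s_i|\leq1/\log(j+i),\ 1\leq i\leq n\right)\geq j^{-v/E-o(1)},
\end{equation}
uniformly over bounded paths of bounded length.

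\emph{Step 2: marks are frequent.} Fix a large number $N$. By \eqref{eq:confine}, $\sup_j\E H_+(S_j)<\infty$ and
\[
 H_+(S_j)\leq(1-\kappa\eta)^{j/2-1}H_+(S_{\lceil j/2\rceil})+C+C\max_{j/2\leq i<j}\varepsilon_i|\xi_i|^2 .
\]
Hence there is a compact set $\mathcal K$ with $\Pp(S_j\notin\mathcal K)\leq j^{-N-1}$ for large $j$. Let $\pi_k$ be the infimum, over states in $\mathcal K$ and times in $[k/2,2k]$, of the probability of a mark within the next $\lceil\log k\rceil$ steps. By Lemma~\ref{lem:quasi}(c) and compactness, for each $v>0$ every point of $\mathcal K$ starts a path to $\cM$ of action below $v$ and of uniformly bounded length. So \eqref{eq:tube} gives $\pi_k=k^{-o(1)}$. With $\ell_k:=\lceil\log k\rceil^3\lceil1/\pi_k\rceil=k^{o(1)}$, the Markov property gives, for large $k$,
\begin{equation}\label{eq:return}
 \Pp\left(\text{no mark in }(j,j+\ell_k]\right)\leq k^{-N},\qquad |j-k|\leq2\ell_k .
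\end{equation}

\emph{Step 3: reduction to a finite chain.} Starting from a large $k_0$, let $k_{n+1}=k_n+2\ell_{k_n}$. Then $\log k_n\sim\log n$. Let $Y_n$ be the last minimum marked up to time $k_n$, or a fixed minimum if there is none. Write $k=k_n$ and $\ell=\ell_k$. Let $a_m$ be the largest probability of a mark of $m$ at a single time in $(k-\ell,k]$.

One Gaussian step from a fixed ball shows that $a_m\geq k^{-N_0}$, with $N_0$ independent of $N$. Take $N>N_0+\max_{\cM\times\cM}V/E$. By \eqref{eq:hit} and \eqref{eq:return},
\begin{equation}\label{eq:label}
 a_m/2\leq\Pp(Y_n=m)\leq2\ell a_m,
\end{equation}
and, for $m'\neq m$,
\[
 \Pp(Y_n=m,\,Y_{n+1}=m')\leq a_mk^{-V(m,m')/E+o(1)} .
\]
For the reverse bound, \eqref{eq:hit} and \eqref{eq:return} show that with probability at least $a_m/4$, we have $Y_n=m$ and the first mark after time $k$ is a mark of $m$ occurring by time $k+\ell$. From this stopping time, apply \eqref{eq:tube} to a nearly optimal path from $m$ to $m'$. After that, with probability at least $1/2$, no other minimum is marked up to time $k+2\ell$. We conclude that
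\[
 \Pp(Y_{n+1}=m'\mid Y_n=m)=n^{-V(m,m')/E+o(1)} .
\]
The laws of $Y_n$ evolve by these stochastic matrices, whether or not $Y$ is Markov. Lemma~\ref{lem:finite} and \eqref{eq:label} apply. Moreover, a mark of $m$ at a time in $(k_{n-1},k_n]$ has probability at most $2\Pp(Y_n=m)$. Hence
\begin{equation}\label{eq:marks}
 \limsup_{j\to\infty}\frac{\log\Pp(\text{$m$ is marked at time $j$})}{\log j}=-\frac{w_\eta(m)}E .
\end{equation}

\emph{Step 4: conclusion.} Decompose $\{S_k\in F\}$ according to a mark in the preceding $\ell_k$ steps. By \eqref{eq:hit}, \eqref{eq:return}, and \eqref{eq:marks},
\[
 \Pp(S_k\in F)\leq k^{-N}+k^{-\inf_FW_\eta/E+o(1)} .
\]
Since $N$ is arbitrary, this is the first inequality in \eqref{eq:ldp}. The second follows from \eqref{eq:marks} and \eqref{eq:tube}.

Balance for the cut $\{m\}$ gives $W_\eta(m)=w_\eta(m)$. On $\overline{\mathcal B_m}$ we have $V(\cdot,m)=0$, and hence $W_\eta\geq w_\eta(m)$. Since $m$ is interior to $\mathcal B_m$ by \eqref{eq:down}, the basin exponent follows. The last assertion follows from Lemma~\ref{lem:quasi}(b).
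\end{proof}

\section{Accuracy of the Effective Landscape}\label{sec:accuracy}

\subsection{Accuracy and sharpness results}

For a cut $\cA$, let $\Lambda(\cA)$ be the infimum of the $h$ for which some component of $\{U<h\}$ meets both $\cA$ and $\cA^c$. The critical depth of $U$ is
\[
 D:=\max_\cA\left[\Lambda(\cA)-\max\{U(\cA),U(\cA^c)\}\right].
\]
Let $y$ be an orbit of the downhill or uphill flow joining two equilibria, and let $u_K(t)$ be the last block of $\nabla H(y(t))$. The energy difference between its ends is $\gamma\int|u_K|^2\dd t$. We define
\begin{equation}\label{eq:J}
 \cJ(y):=\gamma\int_\R u_K\cdot\Theta\!\left(\frac{\dd}{\dd t}\right)u_K\,\dd t .
\end{equation}
The integral converges by hyperbolicity. It is unchanged when the orbit is reversed.

\begin{theorem}[Accuracy of the effective values]\label{thm:accuracy}
Let the scheme have order $q$.
\begin{enumerate}[label=(\alph*)]
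\item There are $C$ and $\eta_0$ such that, for $\eta\leq\eta_0$,
\[
 \max_{m\in\cM}|w_\eta(m)-U(m)|\leq C\eta^q,\qquad |D_\eta-D|\leq C\eta^q .
\]
If $E>D$ and $\delta>0$, then $\mathfrak r(\{U(x)>\delta\})=\delta/E+\cO(\eta)$ as $\eta\to0$.
\item Let $\sigma$ be the only critical point at its level, and let it lie in the closures of two distinct components of $\{U<U(\sigma)\}$. Then $\sigma$ has index one, so exactly two downhill orbits $y_\pm$ leave it. Suppose that they converge to local minima $m_\pm$. Then, as $\eta\to0$,
\begin{align}
 V(m_\pm,\sigma)&=U(\sigma)-U(m_\pm)-\eta^q\cJ(y_\pm)+o(\eta^q),\label{eq:height}\\
 w_\eta(m_+)-w_\eta(m_-)&=U(m_+)-U(m_-)+\eta^q\left[\cJ(y_+)-\cJ(y_-)\right]+o(\eta^q).\label{eq:shift}
\end{align}
\item Let $\psi\in C_c^\infty(\R^d)$ be constant near each critical point. Theorem~\ref{thm:annealing} and part (a) hold with the same $\eta_0$ and $C$ for all the objectives $U+\mu\psi$ with $|\mu|$ small, shifted to have minimum zero. Part (b) holds for the objectives $U+\mu_\eta\psi$ whenever $\mu_\eta\to0$, with $\cJ(y_\pm)$ computed from $U$.
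\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof}. Part (c) says that the constants do not deteriorate when two wells become level. Theorems~\ref{thm:annealing} and~\ref{thm:accuracy}(a) immediately give the following guarantee.

\begin{corollary}[Global convergence with a constant step]\label{cor:rate}
Let $E>D$ and $\delta,\alpha>0$. For every sufficiently small constant step $\eta$,
\[
 \Pp(U(X_k)>\delta)\leq k^{-\delta/E+\alpha}\qquad\text{for all large }k .
\]
Suppose also that the global minimizer $m_*$ is unique and that the gap $\Delta:=\min_{\cM\setminus\{m_*\}}U$ exceeds $C\eta^q$. Then $X_k\to m_*$ in probability, and the union of the other basins has decay exponent $(\Delta+\cO(\eta^q))/E$.
\end{corollary}

The next theorem shows that the condition on the gap cannot be weakened.

\begin{theorem}[Convergence to a non-global minimum]\label{thm:failure}
Let the scheme have order $q$ and a nonconstant error polynomial. There are a double well $U$ on $\R$, a function $\psi$ as in Theorem~\ref{thm:accuracy}(c), and $\kappa>0$ with the following property. For each $E>D$ and all sufficiently small $\eta$, the objective $U+\kappa\eta^q\psi$ has gap $\kappa\eta^q$, and the annealing iterates for this objective converge in probability to its non-global minimum.

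For an arbitrary admissible scheme, the same conclusion holds with $q$ replaced by some integer $q'\leq4K-2$.
\end{theorem}

A constant error polynomial only rescales the temperature. All schemes in Table~\ref{tab:orders} have nonconstant error polynomials.

\subsection{A modified energy}

The Gibbs energy $H$ solves the Hamilton--Jacobi equation of \eqref{eq:model}. We now solve its discrete counterpart to order $q$. The solution may differ from $H$ already at first order in $\eta$, but it has exactly the same values at the equilibria. This is why $q$ can exceed the usual order of the integrator.

\begin{proposition}[Modified energy]\label{prop:energy}
Let $\Omega$ be a closed ball containing the equilibria in its interior. There are $H_1,\dots,H_{q-1}\in C_c^\infty$, vanishing together with their gradients at every equilibrium, such that $\widetilde H:=H+\sum_{1\leq j<q}\eta^jH_j$ satisfies
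\begin{equation}\label{eq:HJ}
 \max_{s'}\left[\widetilde H(s')-I(s,s')\right]=\widetilde H(s)+\eta^{q+1}R_\eta(s),\qquad s\in\Omega .
\end{equation}
Here $R_\eta(s)$ is smooth on $[0,\eta_0]\times\Omega$, and $|R_\eta|\leq C|\nabla H|^2$. For each uphill orbit $y$ in $\Omega$ joining two equilibria,
\begin{equation}\label{eq:Rintegral}
 \int_\R R_0(y(t))\dd t=\cJ(y).
\end{equation}
\end{proposition}

\begin{proof}
We construct formal solutions of the Euler--Lagrange equations of the action, and then show that their momentum is a gradient.

\emph{Step 1: linear symbols.} Define formal series in $\eta$, with coefficients rational in $z$, by
\[
 \sy f:=\sy a^*,\quad \sy P:=-z(\sy L^*)^{-1}c\,\sy f,\quad
 \tilde{\sy s}:=\sy L^{-1}(\bar\Sigma\sy P-b\,\sy f),\quad
 \sy E:=z\sy S+\sy G-\sy G^*=z\sy S\,(1-1/T).
\]
Thus $\sy E=\cO(\eta^q)$. The series $\sy f$ and $\sy P=-z\adj(\sy L^*)c$ have polynomial coefficients. Both vanish at $z=0$, the first because $\sy L(0)e_1=0$.

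The series $\sy L\tilde{\sy s}$ has polynomial coefficients, and so does $c^\top\tilde{\sy s}=-\sy G^*\sy f-\sy E\sy f$ modulo $\eta^q$. We show by induction that $\tilde{\sy s}_j$ is polynomial for $j<q$. Given this for smaller indices, both $(z-A)\tilde{\sy s}_j$ and $e_1^\top\tilde{\sy s}_j$ are polynomial. Reading the rows of the tridiagonal matrix $z-A$ from the top shows that all entries of $\tilde{\sy s}_j$ are polynomial. Put
\[
 \sy s:=\sum_{j<q}\eta^j\tilde{\sy s}_j,\qquad \sy x:=c^\top\sy s,\qquad
 \sy r:=\sy L\sy s+b\,\sy f-\bar\Sigma\sy P,\qquad \sy h:=b^\top\sy P-z\sy x .
\]
These series have polynomial coefficients, and
\begin{equation}\label{eq:linear}
 e^{\eta z}\sy s=M\sy s+\eta(\bar\Sigma\sy P-b\,\sy f+\sy r),\qquad
 e^{-\eta z}\sy P=M^\top\sy P-\eta z\,c\,\sy f .
\end{equation}
We have $\sy r=\sy L(\sy s-\tilde{\sy s})$ and $\sy h=z\sy E\sy f-zc^\top\sy L^{-1}\sy r$, so both are $\cO(\eta^q)$. Since $\sy P^*=z\sy f^*c^\top\sy L^{-1}$,
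\begin{equation}\label{eq:defect}
 \sy P^*\sy r+\sy f^*\sy h=z\sy E\,\sy f^*\sy f=-(1-1/T)\,\sy P^*\bar\Sigma\sy P .
\end{equation}

At order zero,
\begin{equation}\label{eq:orderzero}
 z\sy s_0=(J+\Gamma)\sy P_0,\qquad \sy P_0=e_1\sy f_0+\Pi\sy s_0 .
\end{equation}
Indeed, define a vector $\sy s_0$ by the first equation. The second is then a rewriting of $\sy L_0^*\sy P_0=-ze_1\sy f_0$. Together they give $\sy L_0\sy s_0=2\Gamma\sy P_0-b_0\sy f_0$, which characterizes $\tilde{\sy s}_0$. The entries of $\sy P_0/z$ are $-n_{e_j}(-z)$. By \eqref{eq:ng} and the invertibility of $J+\Gamma$, the entries of $\sy s_0$ form a basis of the polynomials of degree less than $K$.

At $z=0$ we have $\sy L(0)\Pi\sy s(0)=\sy r(0)=\cO(\eta^q)$, and $A$ is injective on the range of $\Pi$. Hence $\Pi\sy s(0)=\cO(\eta^q)$, and by truncation $\Pi\sy s(0)=0$. It follows that $\sy r(0)=0$ and $\sy s(0)=\sy x(0)e_1$, where $\sy x(0)$ has a nonzero constant term. Clearly $\sy h(0)=0$. Divide $\sy f,\sy P,\sy s,\sy x,\sy r,\sy h$ by $\sy x(0)$. This preserves \eqref{eq:linear}--\eqref{eq:orderzero}, and now $\sy s(0)=e_1$.

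\emph{Step 2: the nonlinear equation.} Consider formal series in $\eta$ whose coefficients are smooth functions of $(\phi_0,\dots,\phi_{K-1})\in(\R^d)^K$. Compositions with smooth functions are defined by Taylor expansion. Put $\phi:=\phi_0$ and
\[
 \partial:=\sum_{i<K-1}\phi_{i+1}\cdot\nabla_{\phi_i}+F\cdot\nabla_{\phi_{K-1}} .
\]
We choose the $\R^d$-valued series $F=\partial^K\phi$ so that
\begin{equation}\label{eq:closure}
 \sy f(\partial)\phi=\nabla U\left(\sy x(\partial)\phi\right).
\end{equation}
Since $\deg\sy f_0=K>\deg\sy x_0$, this equation determines the coefficients of $F$ one after another.

Write $s,x,f,P,r,h$ for the corresponding symbols, evaluated at $\partial$ and applied to $\phi$. The operator $\tau:=e^{\eta\partial}$ is multiplicative and commutes with composition by smooth functions. By \eqref{eq:linear} and \eqref{eq:closure},
\begin{equation}\label{eq:shiftmap}
 \tau s=\Phi(s)+\Sigma P+\eta r .
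\end{equation}
At order zero, $s$ is an invertible linear function of $(\phi_0,\dots,\phi_{K-1})$, so $s$ is a formal change of coordinates. At that order, \eqref{eq:orderzero} gives $P=\nabla H(s)$ and shows that $\partial$ is the uphill vector field $\partial_0$.

Let $\sigma$ be a critical point of $U$, and evaluate at $(\phi_0,\dots,\phi_{K-1})=(\sigma,0,\dots,0)$. If $F=\cO(\eta^j)$ there, then $\partial^i\phi=\cO(\eta^j)$ there for all $i\geq K$. Since $\sy f(0)=0$ and $\sy x(0)=1$, equation \eqref{eq:closure} then gives $F=\cO(\eta^{j+1})$. Hence the vector field $\partial$ vanishes at this point to all orders, and there $s=\sigma$, $f=0$, and $P=0$.

\emph{Step 3: a primitive of the momentum.} Let $\beta(z):=\eta z/(e^{\eta z}-1)$, and let a prime denote evaluation at a second variable $z'$. Define
\[
 \sy B(z,z'):=e^{-\eta z}\sy P^\top\sy s'-\beta(z+z')\,\sy f\,\sy x' .
\]
By \eqref{eq:linear} and $b^\top\sy P=z\sy x+\sy h$,
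\begin{equation}\label{eq:bilinear}
 \frac{e^{\eta(z+z')}-1}{\eta}\,\sy B
 =\left[\sy P^\top\bar\Sigma\sy P'-z\sy x\,\sy f'-z'\sy x'\sy f\right]+\sy P^\top\sy r'-\sy h\,\sy f' .
\end{equation}
The bracket is symmetric in $(z,z')$, and the last two terms are $\cO(\eta^q)$. The factor on the left is symmetric and equals $z+z'+\cO(\eta)$. Since $\R[z,z']$ has no zero divisors, $\sy B$ is symmetric modulo $\eta^q$.

For $\sy B=\sum B_{ij}z^iz'^j$, write $\sy B[\phi,\tilde\phi]:=\sum B_{ij}\,\partial^i\phi\cdot\partial^j\tilde\phi$. Multiplication by $z+z'$ corresponds to applying $\partial$. Set
\[
 \mathbf H:=\tfrac12\sy B[\phi,\phi]+\beta(\partial)U(x).
\]
Let $\partial$ act on one-forms as the Lie derivative, so that it commutes with $\dd$. The symmetry of $\sy B$ and $\dd U(x)=f\cdot\dd x$ give
\[
 \dd\mathbf H=\sy B[\phi,\dd\phi]+\beta(\partial)(f\cdot\dd x)+\cO(\eta^q)=(\tau^{-1}P)\cdot\dd s+\cO(\eta^q).
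\]
Express $\mathbf H$ in the coordinates $s$, as $\mathbf H(s)=\sum_j\eta^jH_j(s)$. Then $\nabla\mathbf H(s)=\tau^{-1}P+\cO(\eta^q)$. Applying $\tau$, and using \eqref{eq:bilinear} with $\partial U(x)=f\cdot\partial x$, we obtain
\begin{equation}\label{eq:primitive}
 \nabla\mathbf H(\tau s)=P+\cO(\eta^q),\qquad
 \mathbf H(\tau s)-\mathbf H(s)=\tfrac12P\cdot\Sigma P+\tfrac\eta2(P\cdot r-h\cdot f).
\end{equation}
By the end of Step 2 and $\sy B(0,0)=0$, each equilibrium satisfies $\mathbf H(\sigma)=U(\sigma)$ and $\nabla\mathbf H(\sigma)=\cO(\eta^q)$. Since $\nabla H_0=\nabla H$, we have $H_0=H$. Multiply $H_1,\dots,H_{q-1}$ by a cutoff equal to one near $\Omega$. This defines $\widetilde H$.

\emph{Step 4: the residual.} The Hessian of $\widetilde H$ is bounded and $\Sigma^{-1}\succeq(\kappa/\eta)I$. So the maximum in \eqref{eq:HJ} is attained at the unique solution $\Psi(s)$ of
\begin{equation}\label{eq:Psi}
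 \Psi(s)=\Phi(s)+\Sigma g,\qquad g:=\nabla\widetilde H(\Psi(s)).
\end{equation}
The residual $\mathcal R:=\widetilde H(\Psi(s))-\widetilde H(s)-\frac12g\cdot\Sigma g$ is smooth in $(\eta,s)$ up to $\eta=0$. We compute its Taylor series on $\Omega$. Comparing \eqref{eq:Psi} with \eqref{eq:shiftmap} and \eqref{eq:primitive} gives $\Psi(s)=\tau s+\cO(\eta^{q+1})$ and $g=P+\cO(\eta^q)$. More precisely, $\Psi(s)-\tau s=\Sigma(g-P)-\eta r$. Expand $\widetilde H$ around $\tau s$. The terms linear in $g-P$ cancel, so
\begin{align*}
 \mathcal R&=\widetilde H(\tau s)-\widetilde H(s)-\tfrac12P\cdot\Sigma P-\eta P\cdot r+\cO(\eta^{2q+1})\\
 &=-\tfrac\eta2(P\cdot r+f\cdot h)-\eta^{q+1}\partial_0H_q+\cO(\eta^{q+2}).
\end{align*}
Thus $\mathcal R=\eta^{q+1}R_\eta$ with $R_\eta$ smooth. The map $\Psi$ fixes each equilibrium. There both $\mathcal R$ and $\nabla\mathcal R=(D\Phi)^\top g-\nabla\widetilde H$ vanish. Nondegeneracy of the equilibria now gives $|R_\eta|\leq C|\nabla H|^2$.

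Finally, integrate $R_0$ along an uphill orbit joining two equilibria. The term $\partial_0H_q$ contributes nothing, because $H_q$ vanishes at the equilibria. Along the orbit, all derivatives of $\phi(t)$ of positive order decay exponentially. If polynomials $\sy u,\sy v$ vanish at zero, integration by parts shows that $\int\sy u(\partial_0)\phi\cdot\sy v(\partial_0)\phi\,\dd t$ is a linear function of the product $\sy u^*\sy v$. The coefficient of $\eta^q$ in \eqref{eq:defect} therefore gives
\[
 \int R_0\,\dd t=\int\nabla H\cdot\Gamma\,\Theta(\partial_0)\nabla H\,\dd t=\cJ(y).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:accuracy}}\label{sec:proof}

The map $\Psi=(\mathrm{id}-\Sigma\nabla\widetilde H)^{-1}\circ\Phi$ is a diffeomorphism, and
\[
 \Psi(s)=s+\eta(J+\Gamma)\nabla H(s)+\cO\left(\eta^2|\nabla H(s)|\right).
\]
Define the \emph{excess} of a step by
\begin{equation}\label{eq:excess}
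 \check I(s,s'):=\left[I(s,s')-\widetilde H(s')\right]-\left[I(s,\Psi(s))-\widetilde H(\Psi(s))\right]\geq\frac\kappa\eta|s'-\Psi(s)|^2,
\end{equation}
where the inequality follows from strong convexity. The excess of a path is the sum over its steps. Lemma~\ref{lem:lyapunov}(c) gives
\begin{equation}\label{eq:up}
 \frac{\dd}{\dd t}H_-\left(s+t(s'-s)\right)\geq\kappa\eta|\nabla H(s)|^2-C\check I(s,s').
\end{equation}
After decreasing $\eta_0$, the constants in \eqref{eq:up} do not depend on $\Omega$.

Fix $h_*$ such that $h_*-1$ exceeds $\delta$ and all critical values. Consider paths that start at an equilibrium and have action at most $h_*$, and paths that end in $\{H\leq h_*\}$ and have excess at most one. By \eqref{eq:down} and \eqref{eq:up}, all these paths stay in a fixed ball and satisfy $\sum_i\eta|\nabla H(s_i)|^2\leq C$. Take $\Omega$ to contain this ball. For these paths, \eqref{eq:HJ} gives
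\begin{equation}\label{eq:identity}
 \text{action}=\widetilde H(s_n)-\widetilde H(s_0)+\text{excess}-\eta^q\sum_i\eta R_\eta(s_i),\qquad \sum_i\eta|R_\eta(s_i)|\leq C .
\end{equation}

\begin{lemma}[Crossing a cut]\label{lem:cut}
Let $\cA$ be a cut.
\begin{enumerate}[label=(\alph*)]
\item If $m\in\cA$ and $m'\in\cA^c$, there is an equilibrium $\sigma$ with $U(\sigma)\geq\Lambda(\cA)$, $V(m,\sigma)\leq V(m,m')$, and $V(\sigma,\cA^c)=0$.
\item There are an equilibrium $\sigma$ and $m\in\cA$ such that $U(\sigma)=\Lambda(\cA)$, $V(\sigma,\cA^c)=0$, and $m$ is joined to $\sigma$ by paths of arbitrarily small excess.
\item Every state is reached from some minimum by paths of arbitrarily small excess.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The sets $F=\{V(\cdot,\cA)=0\}$ and $F'=\{V(\cdot,\cA^c)=0\}$ are closed, and they cover the state space by Lemma~\ref{lem:quasi}(c). Each is mapped into itself by $\Phi$, because the second point of a path from $s$ with small action is close to $\Phi(s)$. Since $m\in F$ and $m'\notin F$, every path from $m$ to $m'$ has a step with $s_i\in F$ and $s_{i+1}\in F'$. The segment from $\Phi(s_i)$ to $s_{i+1}$ contains a point $s\in F\cap F'$, and $I(s_i,s)\leq I(s_i,s_{i+1})$. The orbit of $s$ converges to an equilibrium $\sigma\in F\cap F'$, so $V(m,\sigma)$ is at most the action of the path. There are finitely many equilibria, so one $\sigma$ serves for a minimizing sequence of paths. Finally, $\sigma\in F\cap F'$ implies $U(\sigma)\geq\Lambda(\cA)$, by \eqref{eq:down} and Lemma~\ref{lem:lyapunov}(b).

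(b), (c) By \eqref{eq:up}, $H_-$ decreases along the polygon of a backward orbit of $\Psi$, and the orbit converges to an equilibrium. Also, $\check I$ is continuous and vanishes at $(\sigma,\sigma)$ for each equilibrium. We may therefore repeat the proof of Lemma~\ref{lem:quasi}(c) with backward orbits of $\Psi$. This proves (c). It also shows that an equilibrium $\sigma$ in the closure of a component of $\{U<U(\sigma)\}$ is reached with arbitrarily small excess from a minimum in that component.

Let $h=\Lambda(\cA)$. Some component of $\{U\leq h\}$ meets both $\cA$ and $\cA^c$, but no component of $\{U<h\}$ does. Apart from isolated points, $\{U\leq h\}$ is the union of the closures of the finitely many components of $\{U<h\}$, each of which contains a minimum. Hence two components, one with its minima in $\cA$ and one with its minima in $\cA^c$, share a boundary point $\sigma$. This point is critical, since $\{U<h\}$ is connected near a regular point. Apply the previous paragraph to the first component and Lemma~\ref{lem:quasi}(c) to the second.
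\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
\emph{Part (a).} Since $\widetilde H=U$ at the equilibria, \eqref{eq:identity} gives
\begin{equation}\label{eq:lower}
 U(m)+V(m,\sigma)\geq U(\sigma)-C\eta^q
\end{equation}
for each minimum $m$ and each equilibrium $\sigma$. Together with Lemma~\ref{lem:cut}(a), (b) and \eqref{eq:identity}, this yields
\begin{equation}\label{eq:cutestimate}
 \left|\min_{m\in\cA,\,m'\notin\cA}\left[U(m)+V(m,m')\right]-\Lambda(\cA)\right|\leq C\eta^q .
\end{equation}
Let $t<t'$ be consecutive values of $w_\eta-U$ on $\cM$, and let $\cA=\{w_\eta-U\leq t\}$. By \eqref{eq:balance} and \eqref{eq:cutestimate},
\[
 t'+\Lambda(\cA)-C\eta^q\leq\Lambda_\eta(\cA)\leq t+\Lambda(\cA)+C\eta^q .
\]
So $w_\eta-U$ has oscillation $\cO(\eta^q)$. Both functions have minimum zero, which proves the bound on $w_\eta$. It follows that $\Lambda_\eta(\cA)=\Lambda(\cA)+\cO(\eta^q)$ for every cut, which proves the bound on $D_\eta$.

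By \eqref{eq:identity}, $W_\eta\geq\min\{h_*,\widetilde H-C\eta^q\}$ everywhere. By Lemma~\ref{lem:cut}(c), $W_\eta\leq\widetilde H+C\eta^q$ on $\{H\leq h_*\}$. Since $|\widetilde H-H|\leq C\eta$, the last assertion of (a) follows from \eqref{eq:ldp}.

\emph{Part (b).} We first prove a claim. Let $\eta\to0$ along a sequence, and take paths from a fixed minimum $m$ to $\sigma$ whose excess tends to zero. Then, along a subsequence and for one choice of sign,
\begin{equation}\label{eq:claim}
 m=m_\pm\qquad\text{and}\qquad\sum_i\eta R_\eta(s_i)\longrightarrow\cJ(y_\pm).
\end{equation}
Extend each path by constants, and let $y^\eta(t)$ be its polygon, with vertices at times $t_i$ spaced by $\eta$. By \eqref{eq:up}, uniformly in $t\leq t'$,
\begin{equation}\label{eq:monotone}
 H_-(y^\eta(t'))-H_-(y^\eta(t))\geq\kappa\sum_{t\leq t_i\leq t'-\eta}\eta|\nabla H(s_i)|^2-o(1).
\end{equation}
In particular $U(m)\leq U(\sigma)$, and hence $U(m)<U(\sigma)$. Choose $h<U(\sigma)$ above all lower critical values, and shift time so that $H_-(y^\eta(0))=h$. By \eqref{eq:excess} and the Cauchy--Schwarz inequality, $\sum|s_{i+1}-\Psi(s_i)|\to0$ on bounded time intervals. So a subsequence converges locally uniformly to an uphill orbit $y$ with $H_-(y(0))=h$ and $H_-(y)\leq U(\sigma)$. This orbit must converge to $\sigma$. It is therefore the reversal of $y_\pm$, and $y(-\infty)=m_\pm$.

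For large $t$, the point $y^\eta(-t)$ is close to $m_\pm$. By \eqref{eq:monotone}, $H_-$ is at most slightly larger than $U(m_\pm)$ at all earlier times. Since $m_\pm$ is a strict local minimum of $H_-$, the earlier part of the polygon stays near $m_\pm$, and so $m=m_\pm$. Then \eqref{eq:monotone} shows that
\[
 \lim_{t\to\infty}\limsup_{\eta\to0}\sum_{|t_i|>t}\eta|\nabla H(s_i)|^2=0 .
\]
Now \eqref{eq:claim} follows from $|R_\eta|\leq C|\nabla H|^2$ and \eqref{eq:Rintegral}.

Let $\cA$ be the set of minima in one of the two components, so that $\Lambda(\cA)=U(\sigma)$. Apply the claim to the paths given by Lemma~\ref{lem:cut}(b) for $\cA$ and for $\cA^c$, chosen with excess at most $\eta^{q+1}$. After relabeling, we find $m_+\in\cA$ and $m_-\in\cA^c$, and \eqref{eq:identity} gives the upper bounds in \eqref{eq:height}. A path from $m_\pm$ to $\sigma$ whose action is within $\eta^{q+1}$ of the infimum then has excess $\cO(\eta^q)$. The claim and \eqref{eq:identity} give the matching lower bounds.

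Next, let $(m,m')$ attain the left side of \eqref{eq:balance}, and let $\sigma'$ be given by Lemma~\ref{lem:cut}(a). By minimality, $\Lambda_\eta(\cA)=w_\eta(m)+V(m,\sigma')$. Part (a) and \eqref{eq:lower} give $U(\sigma)\leq U(\sigma')\leq U(\sigma)+C\eta^q$, so $\sigma'=\sigma$ for small $\eta$. Nearly optimal paths from $m$ to $\sigma$ then have excess $\cO(\eta^q)$, so $m=m_+$ by the claim. The same argument applies to $\cA^c$. Hence
\[
 w_\eta(m_+)+V(m_+,\sigma)=w_\eta(m_-)+V(m_-,\sigma),
\]
and \eqref{eq:shift} follows from \eqref{eq:height}.

\emph{Part (c).} We have $|\nabla\psi|\leq C|\nabla U|$. For small $|\mu|$, the objectives $U+\mu\psi$ therefore have the same critical points, the same Hessians at these points, and common bounds in Assumption~\ref{ass:potential}. The functions $H_j$ and $R_\eta$ are jointly smooth in $\mu$. The proof of (a) uses no separation between critical values, so its constants are uniform. In (b), the identity $\Lambda(\cA)=U(\sigma)$ persists, because $\Lambda(\cA)$ is a critical value that depends continuously on $\mu$. If $\mu_\eta\to0$, the limiting orbit in the claim is an orbit for $U$, and the rest of the proof is unchanged.
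\end{proof}

\subsection{Proof of Theorem~\ref{thm:failure}}

\begin{proof}
We first construct a double well with both minima at level zero and $\cJ(y_+)\neq\cJ(y_-)$. Start with an even function $U_0$ on $\R$ that satisfies Assumption~\ref{ass:potential}, has exactly three critical points, and equals $1-x^2/2$ near zero. Along an uphill orbit converging to the saddle we have $H<1$, so its position never vanishes. Take the orbit with $x(t)>0$. It starts at the right minimum, and $x(t)$ is a decreasing exponential for large $t$. Hence there is a compact time interval $\mathcal I$ on which $\dot x<0$ and $U_0'(x)<0$, such that $x(\mathcal I)$ is visited at no other time.

By Step 2 in the proof of Proposition~\ref{prop:energy}, this orbit has the form $\sy s_0(\dd/\dd t)\phi$, with $U_0'(x)=\sy f_0(\dd/\dd t)\phi$. Its component $u_K$ is a nonzero constant multiple of $\dot\phi$. Let $\varphi$ be smooth and supported in the interior of $\mathcal I$, and put
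\[
 x_\theta:=\sy x_0(\dd/\dd t)(\phi+\theta\varphi),\qquad f_\theta:=\sy f_0(\dd/\dd t)(\phi+\theta\varphi).
\]
For small $\theta$, define $U_\theta$ by $U_\theta(0)=1$, by $U_\theta'(x_\theta(t))=f_\theta(t)$ for $t\in\mathcal I$, and by $U_\theta'=U_0'$ outside $x(\mathcal I)$. This is a smooth double well with the same critical points. By \eqref{eq:orderzero}, $\sy s_0(\dd/\dd t)(\phi+\theta\varphi)$ is its right uphill orbit.

The depth $\mathcal D(\theta)=\gamma\int u_K^2\dd t$ of the right well and the integral $\cJ(\theta)$ of this orbit are quadratic polynomials in $\theta$, and $\mathcal D(0)=1$. The coefficient of $\theta^2$ in $\cJ(\theta)-\cJ(0)\mathcal D(\theta)$ is a positive multiple of
\[
 \int\dot\varphi\,\left[\Theta(\dd/\dd t)-\cJ(0)\right]\dot\varphi\,\dd t .
\]
Since $\Theta$ is nonconstant, this is nonzero for a rapidly oscillating $\varphi$. So $\cJ(\theta)/\mathcal D(\theta)\neq\cJ(0)$ for some small $\theta$. Put $\rho=\mathcal D(\theta)^{-1/2}$. Let $U=U_0$ for $x\leq0$, and let $U(x)=1+\rho^2(U_\theta(x/\rho)-1)$ for $x>0$. This rescaling leaves $1-x^2/2$ unchanged and multiplies the right orbit by $\rho$. Both wells of $U$ have depth one, and their integrals are $\cJ(0)$ and $\cJ(\theta)/\mathcal D(\theta)$.

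Label the wells so that $\kappa:=\frac12[\cJ(y_+)-\cJ(y_-)]>0$. Let $\psi=1$ near $m_-$ and $\psi=0$ near the other critical points. The objective $U+\kappa\eta^q\psi$ has the unique global minimizer $m_+$ and gap $\kappa\eta^q$. By \eqref{eq:shift} and Theorem~\ref{thm:accuracy}(c),
\[
 w_\eta(m_+)-w_\eta(m_-)=\kappa\eta^q+o(\eta^q)>0 .
\]
Since $D_\eta\to D<E$, Theorem~\ref{thm:annealing} gives $X_k\to m_-$ in probability.

For an arbitrary scheme, replace $(\Sigma,\varepsilon_k)$ by $(\Sigma/T(0),\,T(0)\varepsilon_k)$. This leaves the iterates unchanged and multiplies $E$ by $1+\cO(\eta)$. The new scheme is admissible, and its order $q'$ is at most $4K-2$ by Theorem~\ref{thm:barrier}. Its error polynomial vanishes at zero, so it is nonconstant, and the first part applies.
\end{proof}

\section{Orders of the Discretization Schemes}\label{sec:orders}

\subsection{Standard schemes}

Let $B_{2K}$ denote the Bernoulli numbers, and recall that $\sy a_0(z)=\det(z-A)$.

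\begin{theorem}[Orders of standard schemes]\label{thm:orders}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The splitting scheme \eqref{eq:splitting} has order $2K$, with
\[
 \Theta(z)=\frac{|B_{2K}|}{(2K-1)!}\,\sy a_0(z)\,\sy a_0(-z).
\]
\item The underdamped frozen-force scheme has order $1$, with $\Theta(z)=-z^2/(2\gamma)$.
\item The third-order midpoint scheme has order $2$, with $\Theta(z)=-z^2/6$.
\end{enumerate}
\end{theorem}

\begin{remark}[The splitting lowers the barriers]
Along an uphill orbit, the symbols of Proposition~\ref{prop:energy} give $\sy a_0(-\dd/\dd t)u_K=-\lambda_*\frac{\dd}{\dd t}\nabla U(x)$. For the splitting scheme, \eqref{eq:height} therefore reads
\[
 V(m_\pm,\sigma)=U(\sigma)-U(m_\pm)-\eta^{2K}\,\frac{\gamma\lambda_*^2|B_{2K}|}{(2K-1)!}\int_\R\left|\nabla^2U(x)\dot x\right|^2\dd t+o(\eta^{2K}),
\]
with the integral taken along $y_\pm$. This integral is positive. The factors $|B_{2K}|/(2K-1)!$ for $K=1,2,3$ are $1/6$, $1/180$, and $1/5040$.
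\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:orders}]
(a) Fix an imaginary $z\neq0$ and put $z_n=z+2\pi in/\eta$. Sums over $n\in\mathbb Z$ are taken symmetrically. The partial fraction expansion of $1/(e^x-1)$ gives
\[
 \sy G(z)=\eta\,e_1^\top\left(e^{\eta(z-A)}-I\right)^{-1}b_0=\sum_n\sy G_0(z_n)-\frac\eta2e_1^\top b_0 .
\]
Next, $\sy S(z)=2\gamma\eta^{-1}\int_0^\eta|h(t)|^2\dd t$ with $h(t)=e_1^\top\sy L^{-1}e^{tA}e_K$. Direct integration gives
\[
 \frac1\eta\int_0^\eta e^{-z_nt}h(t)\dd t=e^{-\eta z}e_1^\top(z_n-A)^{-1}e_K .
\]
By Parseval's identity, $\sy S(z)=\sum_n\sy S_0(z_n)$. Lemma~\ref{lem:fdt} now yields
\[
 z\sy S+\sy G-\sy G^*=-\sum_{n\neq0}(z_n-z)\,\sy S_0(z_n).
\]
The function $\sy S_0=2\gamma\lambda_*^2/(\sy a_0\sy a_0^*)$ is even, and it behaves like $2\gamma\lambda_*^2(-1)^Kz^{-2K}$ at infinity. Expand each term around $2\pi in/\eta$. The terms that are odd in $n$ cancel, and the sum equals
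\[
 2\gamma\lambda_*^2\cdot2Kz\sum_{n\neq0}\left(\frac\eta{2\pi n}\right)^{2K}+\cO(\eta^{2K+2}).
\]
Use $\sum_{n\neq0}(2\pi n)^{-2K}=|B_{2K}|/(2K)!$ and divide by $\sy G^*-\sy G=z\sy S_0+\cO(\eta)$.

(b) The symbol $\sy S=\sy S_0+\cO(\eta^4)$ is the same as in (a). Expanding $\sy L$ and $b$ to first order gives $\sy G=(1-\eta z/2)/(z(z+\gamma))+\cO(\eta^2)$. Hence $T=2\gamma/(2\gamma+\eta z^2)+\cO(\eta^2)$.

(c) Write $\lambda=\lambda_2$. Expanding the mean and covariance given in \cite[Section 4.1]{WZ26a}, we find that $\Sigma$ differs from the covariance in \eqref{eq:splitting} by $\cO(\eta^4)$, that $c=(1,\eta/2,0)^\top$, and that
\[
 M=e^{\eta A}+\frac{\lambda^3\eta^3}6e_2e_3^\top+\cO(\eta^4),\qquad
 b=\left(\frac\eta2,\ 1,\ -\frac{\lambda\eta}2+\frac{\lambda\gamma\eta^2}6\right)^{\!\top}+\cO(\eta^3).
\]
Write $M=e^{\eta\tilde A}$, $\tilde b=e^{-\eta\tilde A/2}b$, and $\tilde c=e^{-\eta\tilde A^\top/2}c$. In the rest of the proof we work modulo $\eta^3$. Then
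\[
 \tilde A=A+\frac{\lambda^3\eta^2}6e_2e_3^\top,\qquad
 \tilde b=\left(1+\frac{\lambda^2\eta^2}8\right)e_2+\frac{\lambda\gamma\eta^2}{24}e_3,\qquad
 \tilde c=e_1-\frac{\lambda\eta^2}8e_3 .
\]
With $Z=z-\tilde A$, we have $\sy L^{-1}=M^{-1}(Z^{-1}-\eta/2+\eta^2Z/12)$. The numbers $\tilde c^\top\tilde b$, $\tilde c^\top e_3$, and $\tilde c^\top Ze_3$ are $\cO(\eta^2)$. Hence, for $0\leq t\leq\eta$,
\[
 \sy G=\tilde c^\top Z^{-1}\tilde b-\frac{\eta^2}{12},\qquad
 c^\top\sy L^{-1}e^{t\tilde A}e_3=e^{(t-\eta/2)z}\,h,\qquad h:=\tilde c^\top Z^{-1}e_3 .
\]
In particular, $\sy S=2\gamma hh^*$. With $p=z^2+\gamma z+\lambda^2(1+\lambda^2\eta^2/6)$, inverting $Z$ gives
\[
 h=\frac{\lambda(1+\lambda^2\eta^2/6-\eta^2z^2/8)}{zp},\qquad
 \tilde c^\top Z^{-1}\tilde b=\frac{(1+\lambda^2\eta^2/4)z+\gamma(1+\lambda^2\eta^2/6)}{zp}.
\]
Substitution in \eqref{eq:symbols} yields
\[
 T=\frac{1+\lambda^2\eta^2/3-\eta^2z^2/4}{1+\lambda^2\eta^2/3-\eta^2z^2/12}=1-\frac{\eta^2z^2}6 .\qedhere
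\]
\end{proof}

The proof of (a) explains the gain from auxiliary variables. The splitting violates the fluctuation--dissipation relation only through aliasing of high frequencies. The position spectrum decays like $\omega^{-2K}$, so each auxiliary variable gains two orders.

\subsection{The order barrier}

The next theorem is an analogue of the order bounds for linear multistep methods \cite{Dah56}. The extremal schemes use the weights of the compact finite differences of maximal order; see \cite{Lel92} for those of orders six and ten.

\begin{theorem}[Order barrier]\label{thm:barrier}
Every admissible scheme for the dynamics of order $K$ has order $q\leq4K-2$. For all $K$, $\gamma$, and $\lambda_i$, there is an admissible scheme of order $4K-2$ whose error polynomial is a multiple of $z^{4K-2}$.
\end{theorem}

\begin{proof}
Let $\mathcal F$ be the space with basis $t\cosh jt$ for $0\leq j<K$ and $\sinh jt$ for $1\leq j\leq K$. Its elements solve $Q(\dd/\dd t)F=0$, where
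\[
 Q(x):=(x^2-K^2)\prod_{|j|<K}(x-j)^2
\]
has degree $4K$. Hence $\max_{n\leq4K-1}|F^{(n)}(0)|$ is a norm on $\mathcal F$.

\emph{Upper bound.} As polynomials in $e^{\eta z}$, the entries of $\adj\sy L$ have degree less than $K$, and $\sy a$ has degree $K$. By \eqref{eq:ND}, the function $F_\eta(t):=t\,(\sy N-\sy D)(t/\eta)$ belongs to $\mathcal F$. Its coefficients on the functions $t\cosh jt$ sum to $\sy N(0)$, which tends to $2\gamma\lambda_*^2\neq0$ as $\eta\to0$.

The Taylor coefficient of $t^n$ in $F_\eta$ is $\eta^{1-n}$ times that of $z^{n-1}$ in $\sy N-\sy D$. If $T=1+\cO(\eta^{4K-1})$, these coefficients tend to zero for all $n\leq4K-1$. Then $F_\eta\to0$ in $\mathcal F$, a contradiction.

\emph{The extremal function.} Let $F_*(t)$ be the sum of the residues of $e^{tx}/Q(x)$. Integrating over a large circle shows that $F_*$ is odd and has a zero of order exactly $4K-1$ at $t=0$. The residues show that $F_*\in\mathcal F$, and that the coefficient of $te^{jt}$ in $F_*$, for $|j|<K$, is
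\[
 \frac{1}{(j^2-K^2)\left[(K-1+j)!\,(K-1-j)!\right]^2}=-\frac{\binom{2K}{K+j}\binom{2K-2}{K-1+j}}{(2K)!\,(2K-2)!}.
\]
So a multiple of $F_*$ has the form $tN_*(t)-D_*(t)$, where $N_*$ is a combination of $\cosh jt$ with $j<K$, $D_*$ is a combination of $\sinh jt$ with $j\leq K$, and $N_*(0)=D_*'(0)=1$. The function $\theta\mapsto N_*(i\theta)$ is a positive multiple of the periodic convolution of $\cos^{2K}(\theta/2)$ and $\cos^{2K-2}(\theta/2)$. It is therefore strictly positive.

Take $M=I+\eta A$ and $c=e_1$, so that $\sy L=\sy d-A$ with $\sy d:=(e^{\eta z}-1)/\eta$. We will choose $\Sigma$ and $b$ so that
\begin{equation}\label{eq:target}
 \sy N=2\gamma\lambda_*^2N_*(\eta z),\qquad z\sy D=2\gamma\lambda_*^2D_*(\eta z)/\eta .
\end{equation}
Then $T=\eta zN_*(\eta z)/D_*(\eta z)$, which has the required form.

\emph{Choice of the covariance.} The Fej\'er--Riesz theorem writes a nonnegative cosine polynomial as $|h(e^{i\theta})|^2$, with $h$ a real polynomial of the same degree. Apply it to $N_*(i\theta)-K\kappa^2$ for a small $\kappa>0$, and call the result $h_K$. Put $h_j(\zeta)=\kappa\zeta^j$ for $0\leq j<K$. Then $N_*(i\theta)=\sum_{j\leq K}|h_j(e^{i\theta})|^2$. Using \eqref{eq:ng}, define $g_j\in\R^K$ by $n_{g_j}(x)=\lambda_*h_j(1+\eta x)$, and set
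\[
 \Sigma:=2\gamma\eta\sum_{j=0}^Kg_jg_j^\top .
\]
Each $g_j$ is a polynomial in $\eta$ and equals $h_j(1)e_K$ at $\eta=0$. For $\eta>0$ these vectors span $\R^K$. Thus $\Sigma$ satisfies Assumption~\ref{ass:scheme}, and the first equation in \eqref{eq:target} holds.

\emph{Choice of the force vector.} We have $z\sy D=\sy a_0(\sy d)n_b(\sy d^*)-\sy a_0(\sy d^*)n_b(\sy d)$. This is $\sy d-\sy d^*$ times a symmetric polynomial of degree less than $K$ in each of $\sy d$ and $\sy d^*$. Since $\sy d+\sy d^*=-\eta\,\sy d\sy d^*$,
\[
 z\sy D=(\sy d-\sy d^*)\,p_{\eta,b}(\sy d\sy d^*),
\]
where $p_{\eta,b}$ has degree less than $K$ and depends linearly on $b$ and polynomially on $\eta$.

The map $b\mapsto p_{0,b}$ is injective. Indeed, if $p_{0,b}=0$, the rational function $n_b/\sy a_0$ is even. Its only possible poles are a simple pole at zero and poles in the open left half-plane, so it has none. It vanishes at infinity, so $b=0$. Hence $b\mapsto p_{\eta,b}$ is an isomorphism for small $\eta$.

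Finally, $\sy d-\sy d^*=2\sinh(\eta z)/\eta$ and $\eta^2\sy d\sy d^*=2-2\cosh\eta z$. So the right side of the second equation in \eqref{eq:target} equals $(\sy d-\sy d^*)\,p_*(\eta^2\sy d\sy d^*)$, with $\deg p_*<K$ and $p_*(0)=\gamma\lambda_*^2$. The linear equation $p_{\eta,b}(x)=p_*(\eta^2x)$ has a unique solution $b$, which is smooth in $\eta$. By Lemma~\ref{lem:fdt}, it equals $b_0$ at $\eta=0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Langevin annealing with a constant step converges to the minimizers of an effective landscape. The error of this landscape at the local minima is determined by the effective temperature of the force-free scheme. With one gradient per step, the dynamics of order $K$ gives accuracy $\eta^{2K}$ under the standard splitting and $\eta^{4K-2}$ at best. For a small optimality gap $\Delta$, third-order dynamics thus allows steps of size $\Delta^{1/10}$, compared with $\Delta^{1/6}$ for underdamped and $\Delta^{1/2}$ for overdamped dynamics.

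The results concern polynomial decay exponents as $k\to\infty$. We have not tracked prefactors, or the dependence of the constants on $d$ and $K$. The order barrier applies to the class \eqref{eq:scheme}. It does not cover schemes with Metropolis corrections, additional memory, or evaluation points that depend on the noise of the current step.

\begin{thebibliography}{MMWBJ21}
\small
\bibitem[AVZ15]{AVZ15} A. Abdulle, G. Vilmart, and K. C. Zygalakis. Long time accuracy of Lie--Trotter splitting methods for Langevin dynamics. \emph{SIAM J. Numer. Anal.} 53, 2015.
\bibitem[CHS87]{CHS87} T.-S. Chiang, C.-R. Hwang, and S.-J. Sheu. Diffusion for global optimization in $\R^n$. \emph{SIAM J. Control Optim.} 25, 1987.
\bibitem[CK89]{CK89} D. P. Connors and P. R. Kumar. Simulated annealing type Markov chains and their order balance equations. \emph{SIAM J. Control Optim.} 27, 1989.
\bibitem[CKP97]{CKP97} L. F. Cugliandolo, J. Kurchan, and L. Peliti. Energy flow, partial equilibration, and effective temperatures in systems with slow dynamics. \emph{Phys. Rev. E} 55, 1997.
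\bibitem[CKP23]{CKP23} M. Chak, N. Kantas, and G. A. Pavliotis. On the generalized Langevin equation for simulated annealing. \emph{SIAM/ASA J. Uncertain. Quantif.} 11, 2023.
\bibitem[Dah56]{Dah56} G. Dahlquist. Convergence and stability in the numerical integration of ordinary differential equations. \emph{Math. Scand.} 4, 1956.
\bibitem[DG13]{DG13} J. Demaeyer and P. Gaspard. Trace formula for activated escape in noisy maps. arXiv:1307.3461, 2013.
\bibitem[Dyk90]{Dyk90} M. I. Dykman. Large fluctuations and fluctuational transitions in systems driven by colored Gaussian noise: a high-frequency noise. \emph{Phys. Rev. A} 42, 1990.
\bibitem[FW12]{FW12} M. I. Freidlin and A. D. Wentzell. \emph{Random Perturbations of Dynamical Systems}, 3rd ed. Springer, 2012.
\bibitem[GM91]{GM91} S. B. Gelfand and S. K. Mitter. Recursive stochastic algorithms for global optimization in $\R^d$. \emph{SIAM J. Control Optim.} 29, 1991.
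\bibitem[HKS89]{HKS89} R. Holley, S. Kusuoka, and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{J. Funct. Anal.} 83, 1989.
\bibitem[HLW06]{HLW06} E. Hairer, C. Lubich, and G. Wanner. \emph{Geometric Numerical Integration}, 2nd ed. Springer, 2006.
\bibitem[HTW24]{HTW24} X. He, X. Tan, and R. Wu. Convergence of simulated annealing using kinetic Langevin dynamics. \emph{Electron. J. Probab.} 29, 2024.
\bibitem[JM22]{JM22} L. Journel and P. Monmarch\'e. Convergence of the kinetic annealing for general potentials. \emph{Electron. J. Probab.} 27, 2022.
\bibitem[Kel26]{Kel26} B. G. Keller. Internal trajectories and observation effects in Langevin splitting schemes. arXiv:2602.01923, 2026.
\bibitem[KGV83]{KGV83} S. Kirkpatrick, C. D. Gelatt, and M. P. Vecchi. Optimization by simulated annealing. \emph{Science} 220, 1983.
\bibitem[Kif90]{Kif90} Y. Kifer. A discrete-time version of the Wentzell--Freidlin theory. \emph{Ann. Probab.} 18, 1990.
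\bibitem[Lel92]{Lel92} S. K. Lele. Compact finite difference schemes with spectral-like resolution. \emph{J. Comput. Phys.} 103, 1992.
\bibitem[LMS16]{LMS16} B. Leimkuhler, C. Matthews, and G. Stoltz. The computation of averages from equilibrium and nonequilibrium Langevin molecular dynamics. \emph{IMA J. Numer. Anal.} 36, 2016.
\bibitem[MMWBJ21]{MMWBJ21} W. Mou, Y.-A. Ma, M. J. Wainwright, P. L. Bartlett, and M. I. Jordan. High-order Langevin diffusion yields an accelerated MCMC algorithm. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem[Mon18]{Mon18} P. Monmarch\'e. Hypocoercivity in metastable settings and kinetic simulated annealing. \emph{Probab. Theory Related Fields} 172, 2018.
\bibitem[OS62]{OS62} A. Ostrowski and H. Schneider. Some theorems on the inertia of general matrices. \emph{J. Math. Anal. Appl.} 4, 1962.
\bibitem[RT91]{RT91} P. Reimann and P. Talkner. Invariant densities for noisy maps. \emph{Phys. Rev. A} 44, 1991.
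\bibitem[SZ21]{SZ21} J. M. Sanz-Serna and K. C. Zygalakis. Wasserstein distance estimates for the distributions of numerical approximations to ergodic stochastic differential equations. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem[Tsi89]{Tsi89} J. N. Tsitsiklis. Markov chains with rare transitions and simulated annealing. \emph{Math. Oper. Res.} 14, 1989.
\bibitem[TWZ24]{TWZ24} W. Tang, Y. Wu, and X. Y. Zhou. Discrete-time simulated annealing: a convergence analysis via the Eyring--Kramers law. \emph{Numer. Algebra Control Optim.} 14, 2024.
\bibitem[Vil09]{Vil09} C. Villani. Hypocoercivity. \emph{Mem. Amer. Math. Soc.} 202, 2009.
\bibitem[WT98]{WT98} J. C. Willems and H. L. Trentelman. On quadratic differential forms. \emph{SIAM J. Control Optim.} 36, 1998.
\bibitem[WWW26]{WWW26} Y. Wang, Y. Wang, and Y. Wu. Quantitative convergence and uniform error bounds for third-order Langevin samplers. arXiv:2612.10950, 2026.
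\bibitem[WZ26a]{WZ26a} Y. Wang and L. Zhu. Global convergence of third-order Langevin dynamics for non-convex optimization via simulated annealing. arXiv:2609.28611, 2026.
\bibitem[WZ26b]{WZ26b} Y. Wang and L. Zhu. Non-convex optimization in singular loss landscapes: selection of minimizers and simulated annealing. arXiv:2612.04186, 2026.
\end{thebibliography}

\appendix

\section{Finite Chains with Polynomial Transition Rates}\label{app:finite}

The following lemma is a variant of the results in \cite{Tsi89,CK89}. We include a proof because the transition probabilities in Section~\ref{sec:annealing} are known only up to factors $n^{o(1)}$.

\begin{lemma}\label{lem:finite}
Let $v(a,b)\in[0,\infty)$ for distinct points $a,b$ of a finite set $\cM$. Let $w$ have minimum zero and satisfy \eqref{eq:balance} with $v$ in place of $V$, with common values $\Lambda_v(\cA)$. Suppose that
\[
 \Lambda_v(\cA)-\max\{w(\cA),w(\cA^c)\}<1\qquad\text{for every cut }\cA .
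\]
Let $P_n$ be stochastic matrices with $P_n(a,b)=n^{-v(a,b)+o(1)}$ for $a\neq b$, and let $p_{n+1}=p_nP_n$ be probability vectors. Then $\limsup_n\log p_n(a)/\log n=-w(a)$ for every $a$.
\end{lemma}

\begin{proof}
Consider the Markov chain with matrices $P_n$. Call $w(a)+v(a,b)$ the \emph{level} of the edge $(a,b)$. In the graph of edges of level at most $h$, a set with no outgoing edge has no incoming edge, by balance. This graph is therefore a disjoint union of strongly connected classes, which we call \emph{$h$-classes}.

\emph{A flux identity.} Run the chain between two stopping times in $[n/2,2n]$. Suppose that, along a subsequence, the expected time spent at each $a$ is $n^{\rho(a)-w(a)+o(1)}$, where $\rho(a)\in[-\infty,\infty)$. Suppose also that the set $B$ where $\rho$ is maximal is a cut. The expected number of jumps out of $B$ is $n^{\max\rho-\Lambda_v(B)+o(1)}$. By balance, the expected number of jumps into $B$ is of smaller order. Hence
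\begin{equation}\label{eq:flux}
 \Pp(\text{start in }B)-\Pp(\text{end in }B)=n^{\max\rho-\Lambda_v(B)+o(1)} .
\end{equation}

\emph{Exit times.} Let $\cA'$ be a nonempty proper subset of an $h$-class. Start in $\cA'$ at a time in $[n/2,n]$, and stop on leaving $\cA'$ or at time $2n$. Every sequence of such starting conditions has a subsequence as above. Then $B\subset\cA'$, so $\Lambda_v(B)\leq h$, and \eqref{eq:flux} gives $\max\rho\leq h$. The expected duration is thus at most $n^{h-w(\cA')+o(1)}$, uniformly in the starting condition. If $h-w(\cA')<1$, Markov's inequality gives integers $t_n\leq n^{h-w(\cA')+o(1)}$ such that, from any of these starting conditions, the chain leaves $\cA'$ within $t_n$ steps with probability at least $1/2$.

\emph{Upper bound.} Put $\bar\rho(a):=w(a)+\limsup\log p_n(a)/\log n$, and suppose that $\rho_*:=\max\bar\rho>0$. The set $\cA=\{\bar\rho=\rho_*\}$ contains no zero of $w$. So it is a cut, and $h:=\Lambda_v(\cA)<1+w(\cA)$. Some $h$-class meets both $\cA$ and $\cA^c$. Let $\cA'$ be its intersection with $\cA$.

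An edge into $\cA'$ from $\cA^c$ has level at least $h$ and starts where $\bar\rho<\rho_*$. An edge into $\cA'$ from $\cA\setminus\cA'$ has level greater than $h$. So for some $\zeta>0$, the probability of entering $\cA'$ at any given time in $[n/2,n]$ is at most $n^{\rho_*-h-\zeta}$ for large $n$. Decomposing according to the last entrance,
\[
 p_n(\cA')\leq2t_n\,n^{\rho_*-h-\zeta}+2^{-\lfloor n/(3t_n)\rfloor}\leq n^{\rho_*-w(\cA')-\zeta+o(1)} .
\]
This contradicts $\bar\rho=\rho_*$ at a minimizer of $w$ in $\cA'$. Hence $p_n(a)\leq n^{-w(a)+o(1)}$ for all $a$.

\emph{Lower bound.} Run the chain from time $n$ to time $2n$ with initial law $p_n$, and pass to a subsequence along which $\rho$ exists. The upper bound gives $\rho\leq1$. The total time is $n$, so $\rho=1$ at some zero of $w$. If $B=\{\rho=1\}$ were a cut, \eqref{eq:flux} would give
\[
 n^{1-\Lambda_v(B)+o(1)}\leq p_{2n}(B^c)\leq n^{-w(B^c)+o(1)} .
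\]
Since $w(B)=0$, this contradicts the hypothesis. So $\rho\equiv1$. The average of $p_j(a)$ over $n\leq j<2n$ is therefore $n^{-w(a)+o(1)}$ along the subsequence, which completes the proof.
\end{proof}

\end{document}
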